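# What Threshold Does Average Thresholded Confidence Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

Average Thresholded Confidence (ATC) predicts the error of a classifier on shifted data by counting the unlabeled examples whose confidence falls below a threshold fitted on source data. We ask what number this threshold is. For any calibrated classifier whose true-class log-odds have a log-concave density, we show that it is at most $(5+\sqrt5)/10\approx0.7236$. In a calibrated $k$-class Gaussian model with source error $\varepsilon\to0$, it converges to this constant when $\varepsilon$ is below about $1/k$. Otherwise it converges to a function of $\log(1/\varepsilon)/\log k$ alone. These limits follow from a closed-form law for the confidence, which also gives the exact asymptotic bias of ATC under shift. For $\varepsilon$ below about $k^{-1/16}$ and shifts that weaken the signal, we prove two effects previously seen in experiments. Calibrated ATC is strictly more accurate than calibrated average confidence at every shift size. Temperature scaling improves ATC on a strongly overconfident model when the target error is above about $1/k$, and has no effect otherwise. Finally, we show that at constant source error ATC is consistent as $k\to\infty$.

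## 1 Introduction

A deployed classifier is rarely tested on the distribution it was validated on, and labels from the new distribution are usually unavailable. Garg et al. (2022) proposed a simple way to estimate its error anyway. Their method, ATC, picks the confidence level that cuts off a fraction of the source data equal to the source error. It then reports the fraction of target data below that level.

Their experiments left two observations unexplained. ATC is much more accurate than Average Confidence (AC), even when the model is calibrated on the source. ATC also improves under temperature scaling, although it depends only on the ranking of the confidences. Their theoretical model is binary, where temperature cannot change this ranking, and they leave a multi-class explanation to future work.

We approach both observations through a more basic question: *what is the value of the threshold?* It is normally treated as a quantity to be fitted separately for each model and dataset. We find that it is largely predictable.

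First, we prove that calibration and log-concavity force the threshold to be at most $\varphi^2/(1+\varphi^2)$, where $\varphi$ is the golden ratio. This holds for any number of classes and any error rate.

Second, we compute the limiting distribution of the confidence in a multi-class Gaussian model. It has two phases. When the error rate is below about $1/k$, a mistake involves a single competing class, and the threshold tends to the golden value. Above $1/k$, many classes compete and the threshold changes.

Third, we use this law to compare estimators under shift. We prove that ATC beats AC, and we identify the second phase as the place where temperature matters. Our results concern a model of the logits, and we run no experiments on trained networks. Some restriction on the shift is unavoidable, by the impossibility result of Garg et al. (2022).

## 2 Prior Work

**Predicting accuracy from confidence.** Deng & Zheng (2021) considered fixed confidence thresholds, and Guillory et al. (2021) proposed the Difference of Confidences (DOC). Garg et al. (2022) introduced the fitted threshold and proved consistency in a binary model with one spurious feature. Li et al. (2022) use class-specific thresholds, and Flühmann et al. (2026) report systematic biases of such estimators on medical data.

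The closest theory is due to Maaz et al. (2023) and Kivimäki et al. (2025). The former show that the usual scores give identical ATC estimates for two classes, and they note that the success of ATC remains unexplained. The latter prove that AC is unbiased if the model is calibrated on the target. We know of no earlier work that computes the threshold or ranks ATC against AC in a multi-class model where calibration is lost.

**Random energy models and coding.** Our Gaussian model is the classical model of orthogonal signals, and thresholding the posterior is the erasure rule of Forney (1968). The boundary between our two phases is the critical rate of channel coding (Gallager, 1968). The normalizing constant $\Gamma(1-r)/r$ below also appears in exact random coding asymptotics (Honda, 2015).

We borrow the Poisson description of the largest logits from the random energy model (Derrida, 1981; Ruelle, 1987). The case $r=0$ of our limit law describes the largest Poisson–Dirichlet weight and is known (Pitman & Yor, 1997). Our contribution is the resulting formula for ATC and the inequalities it satisfies.

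## 3 Problem Setup

**Notation.** A classifier $f$ outputs a probability vector over $k$ classes. We write $\mathrm{conf}=\max_jf_j(x)$ for its confidence and $Z=1/\mathrm{conf}-1$ for the odds against its prediction. Its source and target errors are $\mathcal E_S$ and $\mathcal E_T$. We write $\varphi=(1+\sqrt5)/2$ and $\psi=\Gamma'/\Gamma$, and $\Phi$ is the standard normal distribution function.

We work with population quantities. The ATC threshold $t$ solves $\mathbb P_S(\mathrm{conf}<t)=\mathcal E_S$, and the two estimates of $\mathcal E_T$ are
$$\mathrm{ATC}=\mathbb P_T(\mathrm{conf}<t),\qquad \mathrm{AC}=\mathbb E_T[1-\mathrm{conf}].$$

We call $f$ *calibrated* if $\mathbb P_S(\text{correct}\mid\mathrm{conf})=\mathrm{conf}$. For a calibrated model, AC coincides with two other baselines. One is DOC, which adds the drop in mean confidence to $\mathcal E_S$. The other re-weights source errors by the density ratio of the confidence. Our comparison with AC therefore covers all three.

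### 3.1 A Ceiling on the Threshold

Our first result needs no asymptotics. All proofs are in the appendix.

**Proposition 1.** *Let $f$ be calibrated, and let $\log\frac{f_y(x)}{1-f_y(x)}$ have a log-concave density on the source. Put*
$$t^\star=\frac{\varphi^2}{1+\varphi^2}=\frac{5+\sqrt5}{10}.$$
*Then $\mathbb P_S(\mathrm{conf}<t^\star)\ge\mathcal E_S$, so the ATC threshold can be taken to be at most $t^\star$.*

Theorem 2 with $k=2$ shows that the constant is sharp.

### 3.2 A Multi-Class Model

The label $y$ is uniform, and the logits and the classifier are
$$\ell=\mu e_y+\xi,\qquad \xi\sim\mathcal N(0,I_k),\qquad f=\operatorname{softmax}(\beta\ell).$$
This is the nearest-mean classifier for equidistant class means with isotropic noise. A change of noise level amounts to a change of $(\mu,\beta)$. For large $k$, the largest wrong logit is close to $b=\sqrt{2\log k}$.

To compare estimators we use an *attenuation shift*:
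$$\mu_S=(1+\rho)b,\qquad \mu_T=\eta\mu_S,\qquad \beta=\mu_S/\tau. \tag{1}$$
Here $\rho>0$, $\eta\in(0,1)$ and $\tau\in(0,1]$ are fixed, and $k\to\infty$. By $\rho=\infty$ we mean that $k$ is fixed and $\mu_S\to\infty$. We put $\rho_T=\eta(1+\rho)-1$.

At temperature $\tau=1$, the classifier is the exact source posterior, so this is the value selected by temperature scaling (Guo et al., 2017). For $\tau<1$ it is overconfident.

The parameter $\rho$ can be read off the error rate. We have $\mathcal E_S=k^{-\rho^2+o(1)}$ for $\rho\le1$, and $\mathcal E_S=o(1/k)$ for $\rho>1$. Since $\rho_T$ may be negative, the target error need not be small.

## 4 Computing the Threshold

We now describe the low-confidence examples, with probabilities measured in units of the error rate $\mathcal E$.

**Theorem 1.** *Consider a sequence of Gaussian models satisfying one of the following.*

*(i) $k\to\infty$, $\mu/b\to1+\rho$ with $\rho<1$, and $b/\beta\to a\in(0,1)$. Set $r=\max(\rho,0)$.*

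*(ii) $\mu\to\infty$, $\beta\ge\mu\ge2b$, and $\mu/(2\beta)\to a>0$. Set $r=1$.*

*There is an atomless measure $\nu_{a,r}$ on $(0,\infty)$ such that*
$$\mathbb E\,h(Z)/\mathcal E\to\textstyle\int h\,d\nu_{a,r}$$
*for every $h$ with finitely many discontinuities and $|h(z)|\le C\min(z,1)$. For $0<z\le1$, its tail $R(a,r,z)=\nu_{a,r}(Z>z)$ equals $P-Q$, where*
$$P=\frac{\Gamma(1-a)^r}{\Gamma(1-ar)}\,z^{-ar},\qquad Q=\frac{\Gamma(1-a)^{r-1}\,\Gamma(1+ar)}{\Gamma(1+a)}\,z^{a}. \tag{2}$$

For $r=1$, the tail is simply $z^{-a}-z^a$.

Case (i) is not specific to Gaussians. Its proof uses only the following condition.

> **(U)** After a common affine rescaling, the logits are independent and the softmax temperature is $a_k\to a\in(0,1)$. The wrong logits share a log-concave density $g_k$, and the true logit has a log-concave density $p_k$. Pointwise, $(k-1)g_k(x)\to e^{-x}$ and $p_k(u)/p_k(0)\to e^{\rho u}$, with $\rho<1$.

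Under (1), the target has parameters
$$(a,r)=\begin{cases}\big(\tau/(1+\rho),\ \max(\rho_T,0)\big)&\rho_T<1,\\[2pt] (\tau\eta/2,\ 1)&\rho_T\ge1.\end{cases}\tag{3}$$
The source parameters are obtained by putting $\eta=1$. In the limit, ATC selects the $z$ at which the source tail equals one.

**Theorem 2.** *At $\tau=1$, the ATC threshold converges to a number $t(\rho)$.*

*(a) For $1\le\rho\le\infty$, $t(\rho)=t^\star$.*

*(b) For $1/4\le\rho\le1$, $t(\rho)=1/(1+z)$, where $z$ is the unique root in $(0,1)$ of*
$$\Gamma(c)^\rho\,z^{-c}(1-\rho z)=\Gamma(1-c),\qquad c=\frac{\rho}{1+\rho}. \tag{4}$$
*On this range $t(\rho)$ is strictly increasing.*

| $\rho$ | $1/4$ | $1/3$ | $1/2$ | $2/3$ | $\ge1$ |
|---|---|---|---|---|---|
| $t(\rho)$ | 0.53 | 0.57 | 0.62 | 0.67 | 0.7236 |

*Table 1: The limiting threshold of a calibrated model.*

## 5 Comparing Estimators under Shift

Under the shift (1), define
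$$\mathsf R(\tau)=\lim\frac{\mathrm{ATC}}{\mathcal E_T},\qquad \mathsf A(\tau)=\lim\frac{\mathrm{AC}}{\mathcal E_T}.$$
A ratio of one means that the estimate is asymptotically exact. A ratio below one means that accuracy is overestimated.

Throughout this section $1/4\le\rho\le\infty$. This corresponds to a source error of at most about $k^{-1/16}$, and it keeps the threshold in the range of (2).

**Theorem 3 (ATC beats AC).** *For every $\eta\in(0,1)$,*
$$|\mathsf R(1)-1|<1-\mathsf A(1).$$

For small shifts the gain can be quantified. As $\eta\to1$, the bias of AC is more than twice that of ATC at $\rho=1/3$, and more than four times at $\rho=1/2$. For every $\rho>1$, the ratio of the biases tends to $2G/(\sqrt5\log\varphi)\approx1.70$, where $G$ is Catalan's constant.

**Theorem 4 (Effect of temperature).**

*(a) If $\rho_T\ge1$, then $\mathsf R(\tau)=\varphi^\eta-\varphi^{-\eta}$ for all $\tau\in(0,1]$.*

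*(b) If $\rho_T<1$, then $\mathsf R$ is strictly increasing on $(0,1]$, and $|\mathsf R(1)-1|<1-\mathsf R(0^+)$.*

*(c) If $\rho\le1/2$, then $\mathsf R(1)<1$. The bias decreases strictly on all of $(0,1]$, and it continues to decrease for $\tau$ slightly above $1$.*

*(d) If $\rho\le1$, then $0.38<\mathsf R(\tau)<1.57$ for all $\eta$ and all $\tau\in(0,1]$. In contrast, $\mathsf A(\tau)\to0$ as $\tau\to0$.*

Thus temperature has no effect when target mistakes involve one competitor. When they involve many, calibration improves on every sufficiently overconfident temperature. For $\rho\le1/2$ it improves on every overconfident temperature, and a slightly underconfident model is better still.

| Setting | AC, $\tau\to0$ | AC, calibrated | ATC, $\tau\to0$ | ATC, calibrated |
|---|---|---|---|---|
| $\rho=1/2,\ \rho_T=1/4$ | 0 | $\le0.774$ | 0.745 | **0.883** |
| $\rho=1/2,\ \rho_T\le0$ | 0 | $\le0.600$ | 0.534 | **0.705** |
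| $k$ fixed, $\eta=1/2$ | 0 | 0.377 | **0.486** | **0.486** |

*Table 2: Limiting ratio of estimated to true target error. The upper bounds come from Lemma 1 in App. C.*

**Shifts that favor AC.** The ranking depends on the shift. If the model remains calibrated on the target, AC is exact. ATC need not be exact then, since by Theorem 2 the correct threshold varies with $\rho$.

## 6 When the Bias Vanishes

So far the source error tends to zero and we measure relative error. When the source error stays constant, the threshold transfers across a nonparametric family of shifts.

**Theorem 5.** *Let $k\to\infty$, $\mu_S=b+O(1)$ and $\beta\ge\mu_S$. Consider the targets in which the wrong logits keep their law, while the true logit is independent of them and has a density bounded by a fixed constant. Then $\mathrm{ATC}-\mathcal E_T\to0$ uniformly over these targets.*

AC does not have this property. For fixed $\tau<1$ and $\eta<1$, Theorem 1 shows that it converges to $\int\frac{z}{1+z}\,d\nu_{\tau,0}<1$, while $\mathcal E_T\to1$.

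**Removing the bias with four thresholds.** The tail (2) is a difference of two powers of $z$, so Prony's method recovers its parameters. Let $N_0,\dots,N_3$ be the fractions of $n$ unlabeled examples with confidence below $1/2,\ 2/3,\ 4/5$ and $8/9$. Solve $N_{i+2}=\alpha N_{i+1}+\alpha'N_i$ for $i=0,1$. Let $u>v$ be the roots of $x^2=\alpha x+\alpha'$, and put $\hat c=\log_2u$ and $\hat a=-\log_2v$.

**Corollary 1.** *Under the hypotheses of Theorem 1 or condition (U), if $n\mathcal E\to\infty$, then*
$$\widehat{\mathcal E}=\frac{N_1-vN_0}{u-v}\cdot\frac{\Gamma(1-\hat c)}{\Gamma(1-\hat a)^{\hat c/\hat a}}$$
*is well defined with probability tending to one, and $\widehat{\mathcal E}/\mathcal E\to1$ in probability.*

This estimator uses no labels, even from the source.

## 7 Conclusion and future work

In the Gaussian model, the calibrated ATC threshold is asymptotically determined by the error rate and the number of classes. The same calculation shows why ATC improves on average confidence and when temperature scaling helps it.

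Several questions remain. We have not proved Theorems 3 and 4 for $0<\rho<1/4$, where the threshold can fall below $1/2$. We have no closed form for the entropy score, and we give no rates of convergence. Finally, trained networks have correlated logits, so it would be useful to test how closely their thresholds follow Table 1.

# Appendix

For a threshold $t$, write
$$\mathrm{UC}=\mathbb P(\text{correct},\ \mathrm{conf}<t),\qquad \mathrm{CE}=\mathbb P(\text{error},\ \mathrm{conf}\ge t).$$
These are the rates of unconfident correct predictions and of confident errors. They satisfy $\mathbb P(\mathrm{conf}<t)-\mathcal E=\mathrm{UC}-\mathrm{CE}$.

We also use one fact about $k-O(1)$ independent standard Gaussians $\xi_i$. Let $M\ge M_2$ be the two largest, and let $\Lambda=\beta^{-1}\log\sum_ie^{\beta\xi_i}$. If $k\to\infty$ and $\beta\ge b-O(1)$, then
$$M,\ M_2,\ \Lambda=b+o_{\mathbb P}(1). \tag{5}$$
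For $M$ and $M_2$ this is classical. The quantity $\Lambda\ge M$ decreases in $\beta$, and Markov's inequality at $\beta'=\min(\beta,b)$ gives $\Lambda\le(b^2+\beta'^2)/(2\beta')+O_{\mathbb P}(1/b)$.

## A Proofs from Sec. 3

*Proof of Proposition 1.* Let $U$ be the true-class log-odds, with density $g$. Take $t=t^\star$, whose log-odds is $u_0=2\log\varphi$. We must show that $\mathrm{CE}\le\mathrm{UC}$.

Clearly $\mathrm{UC}\ge\mathbb P(0<U<u_0)$ and $\mathrm{CE}\le\mathbb P(U\le-u_0)$. Calibration also gives
$$\mathrm{CE}=\mathbb E\Big[\tfrac{1-\mathrm{conf}}{\mathrm{conf}};\ \text{correct},\ \mathrm{conf}\ge t^\star\Big]=\mathbb E[e^{-U};\,U\ge u_0].$$
We may assume $\mathrm{CE}>0$, so $0$ and $u_0$ are interior to the support of $g$. Define $\lambda$ by $g(u_0)=g(0)e^{\lambda u_0}$. By log-concavity, $g(u)\ge g(0)e^{\lambda u}$ on $[0,u_0]$, and the reverse inequality holds outside this interval.

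If $\lambda\ge1/2$, then $e^{\lambda u_0}\ge\varphi$, and hence
$$\mathrm{CE}\le g(0)e^{-\lambda u_0}/\lambda\le g(0)(e^{\lambda u_0}-1)/\lambda\le\mathrm{UC}.$$
If $\lambda\le1/2$, then
$$\mathrm{CE}\le\frac{g(u_0)e^{-u_0}}{1-\lambda}\le\frac{2g(u_0)}{\varphi^{2}}=g(u_0)\int_0^{u_0}e^{(u-u_0)/2}\,du\le\mathrm{UC}.\qquad\square$$

## B Proofs from Sec. 4

### B.1 The limit measure

For $r=1$, define
$$\int h\,d\nu_{a,1}=a\int_{\mathbb R}e^{au}h(e^{-|u|})\,du.$$
Its tail is $z^{-a}-z^a$, which agrees with (2).

For $0<r<1$, let $w_1<w_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$. Independently, give $v>0$ the infinite measure $\frac{r}{\Gamma(1-r)}v^{-1-r}dv$. The wrong classes receive softmax weights $w_i^{-1/a}$, and the true class receives $v^{-1/a}$. The error event $\{w_1<v\}$ has measure one.

Let $Z$ be the sum of all weights except the largest, divided by the largest, and let $\nu_{a,r}$ be its image measure. For $r=0$, give the true class weight zero.

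Three properties follow from the construction.

- The measure has no atoms. Indeed, $Z$ is piecewise strictly monotone in $v$, or in $w_1$ when $r=0$.
- For $r>0$ it charges every interval. As $v$ ranges over $(0,w_1)$, $Z$ ranges over $\big(0,\sum_i(w_1/w_i)^{1/a}\big)$, and this sum is an unbounded random variable.
- $Z$ is pointwise increasing in $a$ and tends to $0$ as $a\to0$. The underlying measure does not depend on $a$.

**Laplace transform.** Let $Y_w$ be the sum of a Poisson process on $(0,1)$ with intensity $wa\,y^{-1-a}dy$. Then $e^{-w}\,\mathbb Ee^{-sY_w}=e^{-wL(s)}$, where
$$L(s)=1+a\int_0^1(1-e^{-sy})\,y^{-1-a}\,dy.$$

Given $v$, the prediction is correct with probability $e^{-v}$, and then $Z$ is distributed as $Y_v$.

On the error event, change variables to $w=w_1$ and $y=(w_1/v)^{1/a}$. This shows that $Z=Y_w+y$, with independent $w\sim\mathrm{Gamma}(1-r)$ and $y\sim\mathrm{Beta}(ar,1)$. When $r=0$, take $y=0$.

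The two events contribute $L^r-1$ and $1-L^{r-1}\mathbb Ee^{-sy}$, respectively, to
$$\int(1-e^{-sZ})\,d\nu_{a,r}=L^r-L^{r-1}\,\mathbb Ee^{-sy}. \tag{6}$$

**Proof of (2).** The sum $\Sigma=\sum_iw_i^{-1/a}$ is stable, with
$$\mathbb Ee^{-s\Sigma}=e^{-\Gamma(1-a)s^a},\qquad \mathbb E\,\Sigma^{ar}=\frac{\Gamma(1-a)^r\,\Gamma(1-r)}{\Gamma(1-ar)}.$$
Integrating over $v$ shows that the set $\{v^{1/a}\Sigma>z\}$ has measure $P$. For $r=0$ this set is the whole space. For $z\le1$ it is the disjoint union of $\{Z>z\}$ and $\{\text{error},Z\le z\}$. It remains to show that the latter has measure $Q$.

If the process defining $Y_w$ is extended to $(0,\infty)$, its sum has the law of $w^{1/a}\Sigma$. It has no point above $1$ with probability $e^{-w}$. Thus, for $z\le1$,
$$e^{-w}\,\mathbb P(Y_w+y\le z)=\mathbb P(w^{1/a}\Sigma+y\le z).$$
Integrate against $w^{-r}dw/\Gamma(1-r)$ and the law of $y$. Since $z\le1$, we may extend the density $ar\,y^{ar-1}$ to all $y>0$. The right side then becomes the distribution function of a measure on $(0,\infty)$ with Laplace transform
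$$\big(\Gamma(1-a)s^a\big)^{r-1}\,\Gamma(1+ar)\,s^{-ar}=\Gamma(1-a)^{r-1}\,\Gamma(1+ar)\,s^{-a}.$$
This is the Laplace transform of $dQ$. $\square$

### B.2 Convergence in case (i)

Define $b_k$ by $(k-1)\Phi'(b_k)=b_k$, so that $b_k/b\to1$. Rescale the logits by $\ell\mapsto b_k(\ell-b_k)$. Then $a_k=b_k/\beta$, and
$$(k-1)g_k(x)=e^{-x-x^2/(2b_k^2)},\qquad \frac{p_k(u)}{p_k(0)}=e^{u(\mu/b_k-1)-u^2/(2b_k^2)}.$$
So (U) holds, and from here on we use only (U). Write $X_j$ for the wrong logits and $U$ for the true logit.

Fix a small $\epsilon>0$. Compare each concave log-density with its chords on $[-1,0]$ and $[0,1]$. For large $k$ this gives
$$(k-1)g_k(x)\le2e^{-x+\epsilon|x|},\qquad p_k(u)/p_k(0)\le2e^{\rho u+\epsilon|u|}.$$

For each $K$, the points $X_j$ above $-K$ therefore converge to a Poisson process of intensity $e^{-x}dx$. The expected contribution of the remaining points to $\sum_je^{X_j/a_k}$ tends to zero as $K\to\infty$, uniformly in large $k$, because $a<1$. Hence
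$$\Big(\max_jX_j,\ \sum_je^{X_j/a_k}\Big)\Rightarrow(-\log w_1,\ \Sigma). \tag{7}$$
It follows that, for almost every $u$, the quantities $\mathbb E[h(Z)\mid U=u]$ and $\mathbb P(\text{error}\mid U=u)$ converge to their counterparts in App. B.1 with $v=e^{-u}$.

Both quantities are bounded. Since $Z\le\sum_je^{(X_j-u)/a_k}$, for $u\ge0$ both are also at most a constant times
$$\int e^{-x+\epsilon|x|}\min\big(1,e^{(x-u)/a_k}\big)\,dx=O\big(e^{-(1-\epsilon)u}\big).$$

If $0<\rho<1$, integrate against $p_k(u)/p_k(0)$ and apply dominated convergence. This gives $\mathcal E/p_k(0)\to\Gamma(1-r)/r$ and the claimed limit.

If $\rho\le0$, Fatou's lemma gives $\mathcal E/p_k(0)\to\infty$. For each $K$, the region $u\ge-K$ contributes only $O(p_k(0))$ to $\mathcal E$ and to $\mathbb Eh(Z)$. Along any sequence $u_k\to-\infty$, (7) shows that the two conditional quantities tend to $\int h\,d\nu_{a,0}$ and to $1$. The claim follows. $\square$

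### B.3 Convergence in case (ii)

By passing to subsequences, we may assume that $k$ is constant or tends to infinity. Fix a wrong class $j$, and put
$$U=\beta(\ell_y-\ell_j),\qquad S=(\ell_y+\ell_j)/2\sim\mathcal N(\mu/2,1/2).$$
Let $M$ and $\Lambda$ refer to the other $n=k-2$ logits, with both equal to $-\infty$ if $n=0$. Then $U$, $S$ and $(M,\Lambda)$ are independent. The density of $U$ is
$$g(u)=g(0)\,e^{u\mu/(2\beta)-u^2/(4\beta^2)}.$$
With $J=\{\ell_j>M\}$, symmetry gives
$$\mathbb Eh(Z)=(k-1)\int g(u)\,\mathbb E[h(Z);J\mid u]\,du,\qquad \mathcal E=(k-1)\int_{u<0}g(u)\,\mathbb P(J\mid u)\,du.$$

**Pointwise limits.** Let $q=\mathbb P(S>M)$. Then $q\ge1/2-o(1)$, by (5) if $k\to\infty$ and by $\mu\to\infty$ otherwise.

For $n\ge1$, we have $\Lambda-M\to0$ in probability, by (5) or by $\Lambda-M\le(\log k)/\beta$. Since $S$ has a bounded density, with probability tending to one it lies outside $[M-\beta^{-1/2},\Lambda+\beta^{-1/2}]$. On $J$,
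$$Z=e^{-|u|}+e^{\beta(\Lambda-S)-|u|/2}.$$
Thus, for almost every $u$,
$$\mathbb E[h(Z);J\mid u]/q\to h(e^{-|u|}),\qquad\mathbb P(J\mid u)/q\to1.$$

**Domination.** For $u<0$, eventually $g(u)\le g(0)e^{au/2}$. For $u>0$, we have $g(u)\le g(0)e^{u/2}$, and on $J$ we have $Z=e^{-u}\big(1+\sum_ie^{\beta(\xi_i-\ell_j)}\big)$. So it suffices to show that
$$\mathbb E\Big[\sum_ie^{\beta(\xi_i-x)};\ M<x\Big]\le2\quad\text{for all }x.$$
For $x\ge b$, replacing $\beta$ by $b$ gives the bound $ne^{b^2/2-bx}\le1$. For $x<b$, the expectation is at most
$$\frac{n\,\Phi(x)^{n-1}\Phi'(x)}{\beta-x}\le n\,\Phi(x)^{n-1}\big(1-\Phi(x)\big)\frac{1+b}{b}\le2.$$
Here we used that the Gaussian hazard rate is at most $1+b$ on $(-\infty,b]$. Dominated convergence completes the proof of Theorem 1. $\square$

### B.4 Proof of Theorem 2

The source has $r>0$. Its limiting tail is continuous, runs from $\infty$ to $0$, and is strictly decreasing while positive. Hence $1/t-1$ converges to the unique $z$ at which this tail equals one. By monotonicity and continuity, $\mathrm{ATC}/\mathcal E_T$ converges to the target tail at the same $z$. This argument applies at every $\tau$.

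If $\rho\ge1$, the equation is $z^{-\tau/2}-z^{\tau/2}=1$, so
$$z=\varphi^{-2/\tau}. \tag{8}$$
This proves (a).

For (b), the reflection formula gives
$$\frac QP=\frac{\Gamma(1+ar)\Gamma(1-ar)}{\Gamma(1+a)\Gamma(1-a)}\,z^{a(1+r)}=\frac{r\sin\pi a}{\sin\pi ar}\,z^{a(1+r)}. \tag{9}$$
On the calibrated source, $r=\rho$, $a=1-c$ and $ar=c$. Thus $Q/P=\rho z$, and the equation $P-Q=1$ is (4). Write it as $F(c,z)=0$, where
$$F(c,z)=\rho\log\Gamma(c)-\log\Gamma(1-c)-c\log z+\log(1-\rho z),\qquad\rho=\tfrac{c}{1-c}.$$

The function $D(y)=y^{-1}\log\Gamma(1-y)$ is increasing, by log-convexity of $\Gamma$. Therefore
$$\frac{F(c,z)}{c}=D(1-c)-D(c)-\log z-\sum_{n\ge1}\frac{c^{n-1}z^n}{n(1-c)^n}$$
is strictly decreasing in both $c$ and $z$. We have $F(c,0^+)=\infty$ and $F(0.2,0.9)<-0.004$. So for $0.2\le c\le0.5$ there is a unique root. It is below $0.9$ and strictly decreasing in $c$. $\square$

## C Proofs from Sec. 5

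Write $A(a,r)=\int\frac{z}{1+z}\,d\nu_{a,r}$ for the limiting AC ratio. In the next two lemmas,
$$\tfrac14\le\rho\le1,\qquad a=\tfrac1{1+\rho},\qquad c=1-a,\qquad 0\le r<\rho,\qquad\delta=\rho-r,$$
and $z$ is the root of (4).

**Lemma 1.** $\displaystyle 1-A(a,r)\ge\frac{\delta}{3/4+\rho-7r/12}$.

*Proof.* Use $\frac Z{1+Z}=\int_0^\infty e^{-s}(1-e^{-sZ})\,ds$ together with (6), and integrate the term $e^{-s}L^r$ by parts. Since $L'(s)=a\int_0^1y^{a\rho-1}e^{-sy}dy$, we obtain
$$1-A=\int_0^\infty e^{-s}L(s)^{r-1}\int e^{-sy}\,\chi(dy)\,ds.$$
Here $\chi(dy)=ar\,(y^{ar-1}-y^{a\rho-1})\,dy$ on $(0,1)$, and $\chi$ is the unit mass at $0$ if $r=0$.

The measure $\chi$ is positive, with mass $\delta/\rho$ and normalized mean
$$m=\frac{a^2r\rho}{(1+ar)(1+a\rho)}.$$
Since $a\rho\le1/2$, we have $\rho m\le r/6$.

By concavity, $L(s)\le1+s/\rho$. Apply Jensen's inequality to $\chi$ and substitute $s=\rho x$. With $\theta=\rho(1+m)$, this gives
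$$1-A\ge\delta\int_0^\infty e^{-\theta x}(1+x)^{r-1}dx=\delta\,\mathbb E\frac1{\theta+X},$$
where $X\sim\mathrm{Gamma}(\alpha)$ and $\alpha=1-r$.

Put $\kappa=\theta+\alpha=1+\delta+\rho m\le2$ and $V=1-(X-\alpha)/4$. The second and third central moments of $X$ are $\alpha$ and $2\alpha$. Thus $\mathbb EV=1$ and
$$\mathbb E[V^2(\theta+X)]=\kappa-\frac\alpha2+\frac{\alpha(\kappa+2)}{16}\le\kappa-\frac\alpha4\le\frac34+\rho-\frac{7r}{12}.$$
By Cauchy–Schwarz, $\mathbb E[1/(\theta+X)]\ge1/\mathbb E[V^2(\theta+X)]$. $\square$

**Lemma 2.** *There are $\gamma>0$ and $\sigma$, depending only on $\rho$, such that*
$$e^{-\gamma\delta}\le R(a,r,z)\le e^{-\sigma\delta}.$$
*They satisfy $\gamma(3+2\rho)<4$ and $\sigma>-0.45$. Moreover, $\sigma>0$ when $\rho\le1/2$.*

*Proof.* As a function of $r$, $P$ is log-concave. By (9), $Q/P$ is log-convex, hence convex. It is below one at $r=0$ and at $r=\rho$. So $R=P(1-Q/P)$ is log-concave on $[0,\rho]$, and it equals one at $\rho$.

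The chord and the tangent of $\log R$ now give the two bounds, with $\gamma=-\rho^{-1}\log R(a,0,z)$ and $\sigma=\partial_rR|_{r=\rho}$. From (2),
$$\gamma=-\frac{\log(1-\rho g)}{\rho},\qquad g=\frac{\sin\pi c}{\pi c}\,z^{1-c}.$$

At $r=\rho$ we have $P=1/(1-\rho z)$ and $Q=\rho zP$. Also,
$$\partial_r\log P=\log\Gamma(c)+a\psi(a)-a\log z,\qquad \partial_r\log Q=\log\Gamma(c)+a\psi(1+c).$$
Using $\psi(1+c)-\psi(1-c)=1/c-\pi\cot\pi c$, we get
$$\sigma=B(c)+\frac{(1-c)\log(1/z)-zW(c)}{1-\rho z}, \tag{10}$$
where $B(c)=\log\Gamma(c)+(1-c)\psi(1-c)$ and $W(c)=1-\pi c\cot\pi c$.

On $(0,1/2]$, $W$ is positive and increasing. The function $B$ is decreasing there, since $B'=\psi(c)-\psi(1-c)-(1-c)\psi'(1-c)<0$.

Suppose that $c\in[c_1,c_2]$ and $F(c_1,\bar z)<0$. By App. B.4, $z<\bar z$. With $\rho_2=c_2/(1-c_2)$, monotonicity gives
$$\sigma\ge B(c_2)+\frac{\min\{0,\ (1-c_2)\log(1/\bar z)-\bar zW(c_2)\}}{1-\rho_2\bar z},$$
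$$\gamma(3+2\rho)\le-\frac{3+2\rho_2}{\rho_2}\log\Big(1-\rho_2\,\frac{\sin\pi c_1}{\pi c_1}\,\bar z^{\,1-c_2}\Big).$$
We evaluate these bounds on six intervals covering $[0.2,0.5]$.

| $[c_1,c_2]$ | $\bar z$ | $F(c_1,\bar z)<$ | $B(c_2)\approx$ | $\sigma>$ | $\gamma(3+2\rho)<$ |
|---|---|---|---|---|---|
| $[0.2,\,0.25]$ | 0.90 | −0.004 | 0.4736 | 0.30 | 3.75 |
| $[0.25,\,0.3]$ | 0.77 | −0.005 | 0.2418 | 0.15 | 3.50 |
| $[0.3,\,1/3]$ | 0.67 | −0.009 | 0.1066 | 0.10 | 3.20 |
| $[1/3,\,0.4]$ | 0.61 | −0.009 | −0.1277 | −0.24 | 3.44 |
| $[0.4,\,0.46]$ | 0.51 | −0.013 | −0.3054 | −0.41 | 3.30 |
| $[0.46,\,0.5]$ | 0.43 | −0.007 | −0.4094 | −0.43 | 3.00 |

The condition $\rho\le1/2$ means $c\le1/3$, so the table proves the lemma. $\square$

### C.1 Proof of Theorem 3

We must show that $A<R$ and $R+A<2$ at the target parameters (3).

**The case $\rho\le1$.** The two lemmas and the inequality $1-e^{-x}\le x/(1+x/2)$ give
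$$1-R\le\frac{\delta}{1/\gamma+\delta/2}<\frac{\delta}{3/4+\rho-r/2}\le1-A.$$
Since $\delta\le1$, they also give
$$R-1\le(e^{0.45}-1)\,\delta<0.569\,\delta<\tfrac47\delta\le1-A. \tag{11}$$

**The case $\rho>1$.** Here $z=\varphi^{-2}=e^{-u_0}$ with $u_0=2\log\varphi$, and the target has $a<1/2$. For $\lambda<1$, put
$$H(\lambda)=\int_0^\infty e^{\lambda u}\Big(\mathbb I[u<u_0]-\frac1{1+e^u}\Big)du.$$
The bracket changes sign once, from positive to negative at $u_0$. So $e^{-\lambda u_0}H(\lambda)$ is strictly decreasing. Direct integration gives
$$H(\tfrac12)+H(-\tfrac12)=2(\varphi-\varphi^{-1})-2=0.$$
Consequently $H(-a)>H(-\frac12)>0$ and $H(ar)>H(\frac12)=-H(-\frac12)$.

The integrand of $R-A=\int\big(\mathbb I[Z>z]-\frac Z{1+Z}\big)d\nu_{a,r}$ is positive for $Z>1$. Discard that region and use (2) on the rest. With $P_1,Q_1$ the values of $P,Q$ at $z=1$, we get
$$R-A\ge arP_1\,H(ar)+aQ_1\,H(-a).$$
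By (9), $Q_1\ge rP_1$. Hence $R>A$.

If $r=1$, then $R=\varphi^\eta-\varphi^{-\eta}<1$, so $R+A<2$. If $r<1$, recall that $R$ and $A$ increase with $a$ at fixed $z$. Their sum is therefore at most its value at $a=1/2$, which is below $2$ by the case $\rho=1$. $\square$

**Small shifts.** Formula (10) gives $\sigma\approx0.526$ at $\rho=1/3$ and $\sigma\approx0.249$ at $\rho=1/2$. Lemma 1 bounds the corresponding slopes of AC below by $1.12$ and $1.04$.

For $\rho>1$ and $\eta$ near $1$,
$$\mathsf R(1)=\varphi^\eta-\varphi^{-\eta},\qquad \mathsf A(1)=\eta\int_0^\infty\frac{\cosh(\eta u/2)}{1+e^u}\,du.$$
Their derivatives at $\eta=1$ are $\sqrt5\log\varphi$ and $2G$. The second follows by expanding $1/(1+e^u)$ in powers of $e^{-u}$.

### C.2 Proof of Theorem 4

Part (a) follows from (3) and (8). Now let $\rho_T<1$, so that the target has $a=\tau/(1+\rho)$ and $r<\min(\rho,1)$.

**Monotonicity.** Regard $R$ as a function of $a$ and $x=z^{-a}$. By (2),
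$$\partial_aR=rP\,L_1(r)+Q\,L_2(r),\qquad x\,\partial_xR=rP+Q,$$
where
$$L_1(r)=\psi(1-ar)-\psi(1-a),\qquad L_2(r)=(r-1)\psi(1-a)+\psi(1+a)-r\psi(1+ar).$$
Both functions vanish at $r=1$ and are strictly decreasing in $r$. For $L_2$, this follows from
$$L_2'(r)=\psi(1-a)-\psi(1+ar)-ar\,\psi'(1+ar)<0.$$

If $\rho\ge1$, then (8) gives $x=\varphi^{2/(1+\rho)}$, which does not depend on $\tau$. Since $\partial_aR>0$, $\mathsf R$ is strictly increasing.

If $\rho<1$, the source has the same $a$ as the target. Its tail at $z=1$ increases with $a$ and is below one at $\tau=1$. So the fitted $x$ exceeds one, and (2) applies. Put
$$\omega(r)=\frac{Q}{rP+Q},\qquad \bar L(r)=\big(1-\omega(r)\big)L_1(r)+\omega(r)L_2(r).$$
Differentiating the source equation $R=1$ gives $d\log x/da=-\bar L(\rho)$. Therefore, on the target,
$$\frac{d\mathsf R}{da}=(rP+Q)\big(\bar L(r)-\bar L(\rho)\big).$$
By (9), $\omega$ decreases on $[0,\rho]$, because $a\rho\le1/2$ and $x>1$. So the derivative is positive provided that $L_2(\rho)\ge L_1(\rho)$.

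To check this, put $d=1-a-a\rho\in[0,1)$. The recurrence and the integral representation of $\psi$ give
$$a\big(L_2(\rho)-L_1(\rho)\big)=K(a\rho)-K(a),$$
where
$$K(y)=y\big[\psi(y+d)-\psi(y)\big]=\int_0^\infty e^{-s}\,\frac{1-e^{-sd/y}}{1-e^{-s/y}}\,\mathrm ds.$$
The ratio $(1-q^d)/(1-q)$ is nonincreasing in $q\in(0,1)$, by concavity of $q^d$. So $K$ is nonincreasing, and $K(a\rho)\ge K(a)$.

**The inequality in (b).** As $a\to0$, $R\to x^r-1/x$ locally uniformly in $x$.

Let $\rho\le1$. Then $\mathsf R(0^+)=x_0^r-1/x_0$, where $x_0^\rho-1/x_0=1$. We claim that $\varphi\le x_0\le\varphi/\rho$.

The lower bound holds because $\varphi^\rho-1/\varphi\le1$. For the upper bound, the function $\rho^{-1}\log(1+\rho/\varphi)+\log\rho$ has derivative at least $1/\rho-1/(2\varphi^2)>0$, and it equals $\log\varphi$ at $\rho=1$. This gives $(\varphi/\rho)^\rho\ge1+\rho/\varphi$, as required.

By convexity of $r\mapsto x_0^r$,
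$$1-\mathsf R(0^+)=x_0^\rho-x_0^r\ge\delta\,\frac{x_0^\rho-1}{\rho}=\frac{\delta}{\rho x_0}\ge\frac\delta\varphi>0.569\,\delta.$$
With (11), this yields $\mathsf R(1)+\mathsf R(0^+)<2$.

For $\rho>1$, both terms of this sum are at most their values for $\rho=1$ with the same $r$. So the same inequality holds. Since $\mathsf R(1)>\mathsf R(0^+)$, part (b) follows.

**Parts (c) and (d).** For $\rho\le1/2$, Lemma 2 gives $\mathsf R(1)\le e^{-\sigma\delta}<1$. Theorem 1(i) still applies for $\tau$ slightly above $1$, and the derivative remains positive there by continuity. This proves (c).

For $\rho\le1$,
$$0.38<1-1/\varphi\le\mathsf R(0^+)<\mathsf R(\tau)\le e^{0.45}<1.57.$$
Finally, $A(a,r)\to0$ as $a\to0$, by dominated convergence and the pointwise monotonicity in App. B.1. $\square$

## D Proofs from Sec. 6

*Proof of Theorem 5.* Let $M,M_2,\Lambda$ refer to the wrong logits. Put $W=e^{\beta(\Lambda-M)}-1$ and $z=1/t-1$. Then
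$$Z=\begin{cases}e^{\beta(\Lambda-\ell_y)}&\text{on a correct prediction},\\ W+e^{\beta(\ell_y-M)}&\text{on an error}.\end{cases}$$
On the source, $\mathrm{UC}=\mathrm{CE}$. We show that both rates tend to zero on every target.

Suppose that $z\le e^{-\epsilon\beta}$ along a subsequence, for some $\epsilon>0$. Since $W\ge e^{-\beta(M-M_2)}$, (5) gives $\mathrm{CE}\le\mathbb P(W\le z)\to0$. But on the source, $\mathrm{UC}\ge\mathbb P(M<\ell_y<M+\epsilon)$ is bounded away from zero. This contradiction shows that $\liminf\beta^{-1}\log z\ge0$.

By (5) and the density bound, it follows that
$$\mathrm{UC}=\mathbb P\big(M<\ell_y<\Lambda-\beta^{-1}\log z\big)\to0,$$
uniformly over the source and all the targets. In particular, $\mathrm{CE}\to0$ on the source.

The source event $\{\ell_y<b-2\}$ has probability bounded away from zero and is independent of the wrong logits. Also $M>b-1$ with probability tending to one. Hence $\mathbb P(W+e^{-\beta}\le z)\to0$. Since eventually $z\ge e^{-\beta/2}$, this gives
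$$\mathbb P\big(W\le z(1-e^{-\beta/2})\big)\to0.$$

Given the other order statistics, $M$ is a Gaussian conditioned to exceed $M_2$, and $\log W$ equals $-\beta M$ plus a constant. When $M_2>0$, the conditional density of $\log W$ is therefore at most $(1+M_2)/\beta$. This is at most $2$ with probability tending to one. So $\mathbb P(W\le z)\to0$, and this probability bounds $\mathrm{CE}$ on every target. $\square$

*Proof of Corollary 1.* The four thresholds correspond to $z=2^{-i}$ for $i=0,\dots,3$. By Theorem 1 and Chebyshev's inequality,
$$N_i/\mathcal E\to P_12^{ari}-Q_12^{-ai}\quad\text{in probability}.$$
The determinant of the linear system satisfies
$$(N_1^2-N_0N_2)/\mathcal E^2\to P_1Q_1\,(2^{ar}-2^{-a})^2>0.$$
By continuity, $u\to2^{ar}$ and $v\to2^{-a}$, and
$$\frac{N_1-vN_0}{(u-v)\,\mathcal E}\to P_1=\frac{\Gamma(1-a)^r}{\Gamma(1-ar)}.$$
The remaining factor in $\widehat{\mathcal E}$ tends to $1/P_1$. $\square$
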